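\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Recovering maxmin and variational utility, round by round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how many noisy binary choices are needed to recover a set of priors, or a variational cost function, in an experiment with $R$ rounds of questions. Let $k\geq1$ be the number of states minus two (maxmin) or minus one (variational). When the probability of a mistake is bounded below one half, accuracy $\ep$ takes $\ep^{-k/(2-(k+1)^{1-R})}$ choices. We also find the exponent when the advantage of the better act may vanish polynomially near indifference. The bounds are worst-case over agents and over an unknown error law. In the variational case, accuracy is measured on acts that span at most a fixed proper fraction of the available utility range. A well-designed single round improves on price lists and on independently sampled problems by a factor of about $1/\ep$. Further rounds lower the exponent if uncertainty aversion is assumed, and do not if it is dropped.
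\end{abstract}
\maketitle

\section{Introduction}

An economist who models an agent as ambiguity averse would like to measure the ingredients of the model: the set of priors in Gilboa and Schmeidler (1989), or the cost function in Maccheroni, Marinacci and Rustichini (2006). Chambers, Echenique and Lambert (2023) show that this is possible in the limit. For monetary acts, convergence of preferences implies convergence of the Bernoulli index and of the aggregator of state-contingent utilities. Their result does not say how many choices are needed. Their finite-sample bound requires a theory of finite VC dimension, and maxmin has infinite VC dimension with three or more states (Basu and Echenique, 2020).

We find the number of choices. It depends on how often the experimenter may look at the answers before writing new questions, and we characterize this dependence for every number of rounds $R$. Let $k\geq 1$ be the number of states minus two for maxmin, and minus one for variational preferences. Suppose that the agent makes mistakes with probability bounded below one half. Then, up to logarithmic factors, accuracy $\ep$ requires, and is achieved by,
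\[
\ep^{-k/(2-(k+1)^{1-R})}
\]
binary choices. Theorem~\ref{thm:main} also gives the exponent for a family of weaker assumptions on mistakes, which accommodate logit and probit choice.

Three conclusions follow. First, the usual designs are wasteful. Price lists need at least of order $\ep^{-(k+1)}$ choices, and so do independently sampled problems (Proposition~\ref{prop:lists}). A fixed questionnaire that compares similar acts needs only about $\ep^{-k}$.

Second, a few rounds deliver most of the value of interaction. For maxmin with four states, the exponents with one, two and three rounds are $2$, $6/5$ and $18/17$. With unlimited rounds the exponent is $1$.

Third, interaction and uncertainty aversion are complements. If the axiom of uncertainty aversion is dropped, the exponent is $k$ for every number of rounds (Theorem~\ref{thm:noaversion}). So the axiom does not lower the exponent in a one-round experiment, and interaction does not lower it without the axiom. Together they cut it in half.

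Our bounds are worst-case over agents and over error laws, which the experimenter does not know. The number of states is fixed, and we do not study computation. The agent evaluates each problem in isolation, without hedging across problems or manipulating later questions. For maxmin we recover the aggregator uniformly on all acts. For variational preferences, the experimenter must be able to offer somewhat larger stakes than those at which she wants accuracy (Section~\ref{sec:distance}). Recovering the Bernoulli index as well does not change the exponent if $k\geq2$ and the index has a known Lipschitz constant (Corollary~\ref{cor:u}).

\paragraph{Related literature.}
The closest papers are Chambers, Echenique and Lambert (2021, 2023), whose framework we use, and Basu and Echenique (2020). Echenique and Prasad (2020) study adaptive, incentive compatible elicitation of a single prior. Ge, Juba and Vorobeychik (2024) study active learning of linear utilities, and Chen, Liu and Xu (2026) adaptive elicitation of a Bernoulli index. We know of no earlier matching bounds on the number of binary choices needed for maxmin or variational utility.

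The number $k/2$ is the entropy exponent of convex functions and sets (Dudley, 1974; Bronshtein, 1976). Guntuboyina (2012) obtains minimax rates for estimating a convex set from noisy values of its support function, under a passive design and squared loss. Simchowitz, Jamieson, Suchow and Griffiths (2018) show that sequential sampling improves uniform estimation of a convex function of one variable. In both papers the data are numerical values. Our data are comparisons, which are informative only if they are posed close to indifference. This is the source of the tradeoff between choices and rounds.

Several of our tools are borrowed. Lemma~\ref{lem:chain} adapts the chaining of Dudley (1967) to the design of a questionnaire. Lemma~\ref{lem:ellipsoid} uses the log-Laplace transform, as in Klartag (2006) and Bubeck and Eldan (2019). Counting regions through their primal and dual volumes, as in Lemma~\ref{lem:cover}, is an idea of Arya, da Fonseca and Mount (2012). Lower bounds that hide one scale from each round appear in work on batched bandits and optimization (Perchet, Rigollet, Chassang and Snowberg, 2016; Duchi, Ruan and Yun, 2018). Our condition on errors is of the kind used by Castro and Nowak (2008).

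\section{The Question}

Consider an experimenter who wants the utility of every act to within $\ep$. After removing the invariances of the theory, acts form a $k$-dimensional family. She could lay down a grid of $\ep^{-k}$ acts and compare each with $1/\ep$ sure payoffs. Almost all of the answers would be uninformative, because the agent is far from indifferent in almost all of these problems.

She does better by comparing an act with a nearby act, plus a small sure bonus. The two utilities are known in advance to be close, so a few bonuses suffice to measure their difference. Adding up such differences gives the utility of every act.

After a round of questions, the right meaning of ``nearby'' changes. Two acts are now close if the data nearly determine the difference in their utilities. Uncertainty aversion makes utility concave, and then whole regions of acts become close in this sense. The regions depend on the agent, and may be long and thin. The question is how fast they can be made to grow from one round to the next.

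\section{The Model}

\subsection{Basic definitions and notational conventions}
There is a set $S$ of $m$ states, and prizes lie in $[a,b]$. An \emph{act} is an element of $\Delta([a,b])^S$. A \emph{Bernoulli index} is a continuous, weakly increasing function $u$ with $u(a)=0$ and $u(b)=1$. An \emph{aggregator} is a weakly increasing function $H:\R^S\to\R$ with $H(0)=0$ and $H(x+t\one)=H(x)+t$ for all $x$ and $t$. Aggregators are $1$-Lipschitz in the sup norm. The agent's utility is
\[
V(f)=H\Big(\big(\textstyle\int u\,df(s)\big)_{s\in S}\Big).
\]
Whatever $u$ is, each $x\in[0,1]^S$ is the utility vector of the act that, in state $s$, pays $b$ with probability $x_s$ and $a$ otherwise. This is the familiar device of paying in probabilities (Roth and Malouf, 1979). We identify $x$ with that act.

\subsection{Four theories}
The \emph{variational} theory consists of the concave aggregators. These have the form
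\[
H(x)=\min_{\pi\in\Delta(S)}\{\pi\cdot x+c(\pi)\},
\]
with $c$ convex, lower semicontinuous and of minimum zero. The \emph{maxmin} theory consists of the aggregators that are concave and positively homogeneous. These have the form $H(x)=\min_{\pi\in\Pi}\pi\cdot x$, with $\Pi$ closed and convex.

Concavity expresses uncertainty aversion. Dropping it gives two more theories: all aggregators, and all positively homogeneous aggregators. They correspond to the dual-self models of Chandrasekher, Frick, Iijima and Le Yaouanq (2022).

Set $k=m-2$ in the two homogeneous theories, and $k=m-1$ in the other two. We assume throughout that $k\geq1$.

\subsection{Distance between utilities}\label{sec:distance}
Let $X_\sigma=\{x\in[0,1]^S:\max_s x_s-\min_s x_s\leq\sigma\}$ and
\[
\rho(H,H')=\max_{x\in X_\sigma}|H(x)-H'(x)|.
\]
In the homogeneous theories we take $\sigma=1$, so $\rho$ is the uniform distance over all acts. In the other two we fix any $\sigma\in(0,1)$. The slack lets the experimenter add a sure bonus to an act without exceeding the best prize.

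The distance $\rho$ is also a distance between parameters. Let $\|\cdot\|_{TV}$ be half the $\ell_1$ norm. By the minimax theorem, a variational aggregator satisfies
\[
c_\sigma(\pi):=\min_{\pi'}\{c(\pi')+\sigma\|\pi-\pi'\|_{TV}\}=\max_{x\in X_\sigma}\{H(x)-\pi\cdot x\}.
\]
Since $c_\sigma\leq c$, it follows that $H(x)=\min_\pi\{\pi\cdot x+c_\sigma(\pi)\}$ on $X_\sigma$. Thus $c_\sigma$ is the part of the cost function that these acts identify, and $\rho(H,H')=\max_\pi|c_\sigma(\pi)-c'_\sigma(\pi)|$. For maxmin, $c_1(\pi)$ is the distance from $\pi$ to $\Pi$. So $\rho$ is the Hausdorff distance, in total variation, between sets of priors.

\subsection{Noisy choice data}
Fix $\kappa\in(0,1/2)$ and $\beta\geq0$, both known to the experimenter. Facing $\{f,g\}$, the agent chooses $f$ with probability $q(f,g)=1-q(g,f)$, independently across trials. All that is known about $q$ is that
\begin{equation}\label{eq:noise}
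V(f)>V(g)\quad\Longrightarrow\quad q(f,g)\geq\tfrac12+\kappa\,(V(f)-V(g))^\beta .
\end{equation}
The case $\beta=0$ is the assumption on mistakes in Chambers, Echenique and Lambert (2023). Logit and probit choice satisfy \eqref{eq:noise} with $\beta=1$ and a suitable $\kappa$.

An \emph{experiment} with $R$ rounds and size $N$ poses, in each round, a finite list of binary problems. Repetitions are allowed, and the total never exceeds $N$. Each list may depend on the answers in earlier rounds and on a random seed. At the end, the experimenter reports an aggregator $\hat H$ in the theory. We write $R=\infty$ when the number of rounds is unrestricted.

Let $N_R(\ep)$ be the smallest size of an $R$-round experiment with
\[
\Pr\big(\rho(\hat H,H)\leq\ep\big)\geq3/4
\]
for every $u$, every $H$ in the theory, and every $q$ that satisfies \eqref{eq:noise}.

\section{Utility recovery with noisy choice data}

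\subsection{Choices and rounds}
Let $\alpha_0=0$, and define
\[
\alpha_r=\sum_{i=1}^r(k+1+4\beta)^{-i},\qquad
\gamma_R=\frac{k+2\beta}{1+k\alpha_{R-1}} .
\]
The sequence $\gamma_R$ decreases strictly from $\gamma_1=k+2\beta$ to the limit $\gamma_\infty=k/2+2\beta$. When $\beta=0$ it equals $k/(2-(k+1)^{1-R})$.

\begin{theorem}\label{thm:main}
Consider the maxmin theory, or the variational theory with $\sigma<1$. For each $R\in\{1,2,\ldots,\infty\}$ there is a constant $C$ such that, for all small $\ep$,
\[
C^{-1}\ep^{-\gamma_R}\leq N_R(\ep)\leq C\,\ep^{-\gamma_R}\log^C(1/\ep).
\]
The upper bound for $R=\infty$ is attained with $\lceil\log_2\log(1/\ep)\rceil$ rounds.
\end{theorem}

To read the formula, take $\beta=0$. Say that the data have resolution $\eta$ if they determine utility to within $\eta^2$ at about $\eta^{-k}$ well-spread acts. Improving the resolution from $\eta$ to $\eta'$ in one round costs $\eta/(\eta')^{k+1}$ choices. Passing from resolution $\eta$ to uniform accuracy $\ep$ costs $(\eta/\ep)^k$. The exponent $\gamma_R$ comes from making all rounds equally costly. The lower bound says that no other experiment does better, even if $u$ is known.

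\begin{theorem}\label{thm:noaversion}
Consider the theory of all homogeneous aggregators, or that of all aggregators with $\sigma<1$. There is a constant $C$ such that, for all small $\ep$ and every $R\in\{1,2,\ldots,\infty\}$,
\[
C^{-1}\ep^{-(k+2\beta)}\leq N_R(\ep)\leq C\,\ep^{-(k+2\beta)}\log^C(1/\ep).
\]
\end{theorem}

When $\beta=0$, the proofs show that the lower bounds in both theorems hold even for agents who never make mistakes.

\subsection{Price lists and random problems}
Both theorems give the exponent $k+2\beta$ for a single round. Two standard designs fall short of it.

\begin{proposition}\label{prop:lists}
In each of the four theories, consider a one-round experiment in which either
\begin{enumerate}
\item every problem contains a constant act, or
\item all acts are drawn independently from $[0,1]^S$ according to a fixed bounded density.
\end{enumerate}
To meet the accuracy requirement that defines $N_1(\ep)$, its size must be at least $C^{-1}\ep^{-(k+1+2\beta)}$ for some constant $C$ and all small $\ep$.
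\end{proposition}

\subsection{Risk attitudes and known errors}
The experiments above do not depend on $u$, which can be recovered alongside $H$.

\begin{corollary}\label{cor:u}
Suppose that $u$ has a known Lipschitz constant. Add $C\ep^{-(1+2\beta)}\log^C(1/\ep)$ suitable problems to the first round of the experiments in Theorems~\ref{thm:main} and~\ref{thm:noaversion}. Then, with probability at least $3/4$, one recovers $H$ to within $\ep$, $u$ uniformly to within $\ep$, and $V$ to within $2\ep$ on all acts with utility vector in $X_\sigma$. If $k\geq2$, the exponents are unchanged.
\end{corollary}

The lower bounds rely on the experimenter's ignorance of the error law. If she knows the law and it is logit, choice frequencies reveal utility differences, and a second round already attains the exponent $k/2+2$.

\begin{proposition}\label{prop:logit}
Consider either theory in Theorem~\ref{thm:main}. If choices are known to be logit with a known precision, then two rounds and $C\ep^{-(k/2+2)}\log^C(1/\ep)$ choices give accuracy $\ep$ with probability at least $3/4$.
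\end{proposition}

\section{Proofs}

Throughout, $\ep$ is small and $L=\log(1/\ep)$. The letters $c$ and $C$ now denote positive constants. We write $A\lesssim B$ for $A\leq CB$, and $A\asymp B$ if also $B\lesssim A$. Constants depend on $m,\sigma,\beta$ and $\kappa$. They depend on $R$ only in Section~\ref{sec:lower}. The Euclidean norm is $|\cdot|$.

\subsection{Probes}\label{sec:probes}
Let $\Omega=[-2,2]^k$. For $z\in\R^k$, write $(z,0)$ for a vector in $\R^S$ with $z$ in $k$ chosen coordinates and zeros elsewhere. There are $\tau_0>0$ and finitely many \emph{charts} $\xi(z)=x^0+\frac{\tau_0}{4}(z,0)$, each mapping $\Omega$ into $[\tau_0,1-\tau_0]^S$, such that
\begin{equation}\label{eq:charts}
\rho(H,H')\leq3\max_\xi\max_{z\in[-1,1]^k}|H(\xi(z))-H'(\xi(z))|
\end{equation}
for all $H,H'$ in the theory. Indeed, if $\sigma<1$, take $\tau_0=(1-\sigma)/4$. Each point of $X_\sigma$ has a translate along $\one$ in $[2\tau_0,1-2\tau_0]^S$, and finitely many charts cover this cube modulo $\one$. In the homogeneous theories take $\tau_0=1/6$. Each nonconstant $x\in[0,1]^S$ equals $\lambda y+t\one$, where $0<\lambda\leq3$, $\min_s y_s=1/3$ and $\max_s y_s=2/3$. Cover these $y$ by charts that keep a minimal and a maximal coordinate fixed.

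The charts are treated in parallel, so fix one and let $F=-H\circ\xi$. This function is $1$-Lipschitz, takes values in $[-1,0]$, and has oscillation at most $\tau_0$. It is convex if $H$ is concave. Adjoin to $\Omega$ a point $*$ at which all functions are zero.

A \emph{probe} $(x,y,t)$ asks whether $F(x)-F(y)\geq t$. For $x,y\in\Omega$ and $|t|\leq\tau_0$, it is the choice between $\xi(y)-t\one$ and $\xi(x)$. For $y=*$ and $t\in[-1,0]$, it is the choice between $-t\one$ and $\xi(x)$. In both cases the utility difference is $F(x)-F(y)-t$, and no other values of $t$ will be needed.

A probe with \emph{tolerance} $\tau\leq 1$ is repeated $\lceil K\tau^{-2\beta}L\rceil$ times and answered by majority. A function $G$ is \emph{consistent} with the answer yes if $G(x)-G(y)\geq t-\tau$, and with the answer no if $G(x)-G(y)\leq t+\tau$. By \eqref{eq:noise} and Hoeffding's inequality, $F$ is inconsistent with probability at most $\ep^{2\kappa^2K}$. Our experiments use at most $\ep^{-C}$ probes. So, for a large constant $K$, the truth is consistent with all answers with probability at least $9/10$.

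Let $\F$ be a nonempty family of functions $-H'\circ\xi$, with $H'$ in the theory. Define a pseudometric on $\Omega\cup\{*\}$ by
\[
d(x,y)=\sup_{G,G'\in\F}\big|(G-G')(x)-(G-G')(y)\big| .
\]
It is the length of the smallest interval containing $G(x)-G(y)$ for all $G\in\F$. For $Z\subseteq\Omega$, let $M(Z,s)$ be the least number of \emph{centers} in $\Omega$ such that each point of $Z$ is within $d$-distance $s$ of a center or of $*$. Note that $M(Z,s)=0$ for $s\geq1$. By the Lipschitz property,
\begin{equation}\label{eq:start}
M(\Omega,s)\lesssim s^{-k}\quad\text{for all }s>0.
\end{equation}

\subsection{Lemmas}
The first lemma says what one round can accomplish.

\begin{lemma}\label{lem:chain}
Let $e\in[\ep,1]$, and suppose that $M(Z,s)\leq A/s$ for all $s\geq e$. There is a list of at most $CL^2A/e$ probes, with tolerance $e/L$, such that any two members of $\F$ consistent with the answers differ by at most $Ce$ on $Z$.
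\end{lemma}

\begin{proof}
Let $\tau=e/L$ and $s_j=2^je$. Let $J\lesssim L$ be the first index with $s_J\geq1$. For each $j\leq J$ take a minimal set of centers at radius $s_j$; the last set is empty. A center $x$ of level $j<J$ is within $s_j$ of a point of $Z$. So we can link it to a point $y$ with $d(x,y)\leq3s_j$, where $y$ is either $*$ or a center of level $j+1$.

For each link, the values $G(x)-G(y)$ lie in an interval of length at most $3s_j$. Probe at a grid of values $t$ in that interval, with spacing at most $\tau$ and including the endpoints. This takes at most $5s_j/\tau$ probes per link, and at most $5JA/\tau$ in all.

If two functions had increments along a link differing by more than $3\tau$, some grid value would lie between the increments at distance more than $\tau$ from each. They could not both be consistent. Following the links to $*$, two consistent functions differ by at most $3J\tau$ at each center of level $0$. Hence they differ by at most $3J\tau+e\lesssim e$ on $Z$.
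\end{proof}

Next we attach ellipsoids to a convex function. We use the following fact (Lov\'asz and Vempala, 2007, Theorem 5.14; Kim and Samworth, 2016, Theorem 2). There are $c,C>0$, depending only on $k$, such that every continuous log-concave density $\psi$ on $\R^k$ with mean zero and identity covariance satisfies
\begin{equation}\label{eq:iso}
\psi(w)\geq c\ \text{ if }|w|\leq c,\qquad \psi(w)\leq Ce^{-c|w|}\ \text{ for all }w .
\end{equation}

Let $D\subseteq\Omega$ be a closed cube and $g$ a convex $1$-Lipschitz function on $D$. Set $g=+\infty$ outside $D$, and let $g^*$ be its conjugate. For $x$ in the interior of $D$, the function
\[
\varphi_x(p)=g^*(p)+g(x)-p\cdot x
\]
is finite and convex, and its minimum is zero. If $x$ is at distance at least $r$ from $\partial D$, then testing the supremum in $g^*$ at $x+rp/|p|$ gives
\begin{equation}\label{eq:growth}
\varphi_x(p)\geq r(|p|-1).
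\end{equation}
For $\delta>0$, let $\bar p(x)$ and $\Sigma(x)$ be the mean and covariance of the density proportional to $e^{-\varphi_x/\delta}$. Define
\[
E_\delta(x,r)=\{x+y:|\Sigma(x)^{1/2}y|\leq r\delta\},\qquad
v_\delta(x)=\frac{\delta^k}{\sqrt{\det\Sigma(x)}} .
\]
The volume of $E_\delta(x,r)$ is a constant times $r^kv_\delta(x)$.

\begin{lemma}\label{lem:ellipsoid}
There is $r_0>0$, depending only on $k$, such that:
\begin{enumerate}
\item $E_\delta(x,2r_0)\subseteq D$, and on this set $g$ is within $C\delta$ of an affine function;
\item $C^{-1}\Sigma(x)\leq\Sigma(x')\leq C\Sigma(x)$, as quadratic forms, for $x'\in E_\delta(x,r_0)$;
\item $v_{2\delta}(x)\lesssim v_\delta(x)$;
\item the map $\bar p$ is injective, with Jacobian determinant $\delta^k/v_\delta^2$;
\item $|\bar p(x)|\leq1+C\delta/r$ if $x$ is at distance at least $r$ from $\partial D$.
\end{enumerate}
\end{lemma}

\begin{proof}
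Write $p=\bar p(x)+\Sigma(x)^{1/2}w$, and let $\psi$ be the density of $w$. Then $e^{-\varphi_x(p)/\delta}=\psi(w)/\max\psi$, and $\max\psi\asymp1$ by \eqref{eq:iso}. Therefore
\begin{equation}\label{eq:phi}
\varphi_x(p)/\delta\geq c|w|-C\ \text{ for all }w,\qquad \varphi_x(p)/\delta\leq C\ \text{ if }|w|\leq c .
\end{equation}
Take $r_0=c/2$. By Fenchel duality,
\[
g(x+y)-g(x)-\bar p(x)\cdot y=\sup_p\{w\cdot\Sigma(x)^{1/2}y-\varphi_x(p)\}.
\]
If $x+y\in E_\delta(x,2r_0)$, then \eqref{eq:phi} places the right side in $[-C\delta,C\delta]$. In particular it is finite, which proves (1).

Now let $x+y\in E_\delta(x,r_0)$, an interior point of $D$ by (1). In the same coordinates $w$, the density attached to $x+y$ is proportional to $\exp\{(w\cdot\Sigma(x)^{1/2}y-\varphi_x(p))/\delta\}$. This function is at most $Ce^{-c|w|/2}$, and is bounded below by a positive constant on $|w|\leq c$. So the covariance of $w$ lies between $C^{-1}I$ and $CI$, which proves (2).

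We have $\int e^{-\varphi_x/\delta}dp=\sqrt{\det\Sigma(x)}/\max\psi$. The left side increases with $\delta$, and (3) follows. The map $\bar p$ is the gradient of $x\mapsto\delta\log\int e^{(p\cdot x-g^*(p))/\delta}dp$, whose Hessian $\Sigma(x)/\delta$ is positive definite. This gives (4). Finally, (5) follows from \eqref{eq:growth} and \eqref{eq:phi} at $w=0$.
\end{proof}

An \emph{$\eta$-net} of a cube $D$ is a finite subset that meets every ellipsoid in $D$ of volume at least $\eta^k$. Ellipsoids have finite VC dimension. So, by the theorem of Haussler and Welzl (1987), each cube in $\Omega$ has an $\eta$-net with at most $C\eta^{-k}\log(2/\eta)$ points, for every $\eta\in(0,1]$.

The next lemma is the main step in the upper bound. It improves \eqref{eq:start} by a factor of about $\eta^k$, although the functions in $\F$ may still be far apart near their kinks.

\begin{lemma}\label{lem:cover}
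Let $\eta,\lambda\in(0,1]$, and let $P$ be an $\eta$-net of a cube $D\subseteq\Omega$. Suppose that the members of $\F$ are convex, and that any two differ by at most $K_0\eta^2$ on $P$. Let $Z$ be the set of points of $D$ at distance at least $\lambda$ from $\partial D$. Then, with a constant that may depend on $K_0$,
\[
M(Z,s)\lesssim\lambda^{-k}\log(2/\eta)\,(\eta/s)^k\quad\text{for all }s>0.
\]
\end{lemma}

\begin{proof}
Construct the ellipsoids from any one $g\in\F$. Consider the \emph{heights} $\eta^2,2\eta^2,4\eta^2,\ldots$, ending with the first that is at least $1$. The height of $x\in Z$ is the first $\delta$ in this list with $v_\delta(x)\geq K_1\eta^k$, or the last one if there is no such $\delta$. The constant $K_1$ is chosen so that the inequality makes the volume of $E_\delta(x,r_0/4)$ at least $\eta^k$. By Lemma~\ref{lem:ellipsoid}(3),
\begin{equation}\label{eq:small}
v_\delta(x)\lesssim\eta^k\quad\text{if $x$ has height }\delta>\eta^2 .
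\end{equation}

\emph{Step 1: one ellipsoid.} Let $x$ have height $\delta$. Use affine coordinates in which $E_\delta(x,r_0)$ is the unit ball $B$. We claim that there is an affine function $\ell$ with $|G-\ell|\lesssim\delta$ on $\frac12B$ for all $G\in\F$. If $\delta\geq1$, take $\ell=0$.

Otherwise, take the affine function in Lemma~\ref{lem:ellipsoid}(1). Then $|G-\ell|\lesssim\delta$ on $P\cap B$, and every ball of radius $1/4$ in $B$ meets $P$. The balls centered at distance $3/4$ from the origin show that the convex hull of $P\cap B$ contains $\frac12B$. Hence $G-\ell\leq C\delta$ on $\frac12B$. For the other direction, pick $y_0\in P\cap\frac14B$. If $y\in\frac12B$, then $y'=y_0+(y_0-y)/3\in\frac12B$ and $y_0=\frac14y+\frac34y'$. By convexity,
\[
(G-\ell)(y)\geq4(G-\ell)(y_0)-3(G-\ell)(y')\geq-7C\delta .
\]
This proves the claim.

A convex function bounded by $C\delta$ on $\frac12B$ is $8C\delta$-Lipschitz on $\frac14B$. So on $\frac14B$ we have $d(y,*)\lesssim\delta$ and $d(y,y')\lesssim\delta|y-y'|$. No centers are needed when $s\geq C\delta$, and a Euclidean grid works for smaller $s$. Thus
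\begin{equation}\label{eq:local}
M\big(E_\delta(x,r_0/4),s\big)\lesssim(\delta/s)^k\quad\text{for all }s>0 .
\end{equation}

\emph{Step 2: counting ellipsoids.} There is a constant $r_1\in(0,r_0]$ such that $x'\in E_\delta(x,r_0/4)$ whenever $E_\delta(x,r_1)$ and $E_\delta(x',r_1)$ intersect. To see this, apply Lemma~\ref{lem:ellipsoid}(2) to both ellipsoids at a common point.

Let $x_1,\ldots,x_n\in Z$ have height $\delta$ and disjoint ellipsoids $E_\delta(x_i,r_1)$, and put $v_i=v_\delta(x_i)$. By Lemma~\ref{lem:ellipsoid}(1) and convexity, these ellipsoids lie in $D$ at distance at least $\lambda/2$ from $\partial D$. By parts (2), (4) and (5), their images under $\bar p$ are disjoint, have volumes of order $\delta^k/v_i$, and lie in a ball of radius $C/\lambda$. Hence
\[
\sum_iv_i\lesssim1,\qquad\sum_i\delta^k/v_i\lesssim\lambda^{-k}.
\]
If $\delta>\eta^2$, the second inequality and \eqref{eq:small} give $n\delta^k\lesssim\lambda^{-k}\eta^k$. If $\delta=\eta^2$, Cauchy--Schwarz gives $n^2\delta^k\lesssim\lambda^{-k}$, and the same conclusion follows.

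Take a maximal such family. The sets $E_\delta(x_i,r_0/4)$ then cover all points of height $\delta$. By \eqref{eq:local}, these points need at most $Cn(\delta/s)^k\lesssim\lambda^{-k}(\eta/s)^k$ centers. Summing over the at most $C\log(2/\eta)$ heights finishes the proof.
\end{proof}

The last lemma supplies the agents for the lower bounds. Say that $h:\R^k\to\R$ is a \emph{perturbation} if it is Lipschitz and vanishes outside $[-1,1]^k$.

\begin{lemma}\label{lem:embed}
In each theory there are an aggregator $H_0$, a constant $c_0>0$, and maps $\omega:\R^S\to\R_+$ and $z:\R^S\to\R^k$, with $\omega$ bounded on $[0,1]^S$, such that the functions
\[
H_h(x)=H_0(x)-\omega(x)h(z(x))
\]
have the following properties for perturbations $h,h'$.
\begin{enumerate}
\item If $h$ is $c_0$-Lipschitz, then $H_h$ is an aggregator, homogeneous if the theory requires it.
\item If also $h+c_0|\cdot|^2$ is convex, then $H_h$ is concave.
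\item $\rho(H_h,H_{h'})\asymp\|h-h'\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar x$ be the average of the coordinates of $x$. Let $Tx\in\R^{m-1}$ be $x-\bar x\one$, written in an orthonormal basis of $\one^\perp$. If $\Phi$ is $1/m$-Lipschitz and $\Phi(0)=0$, then $\bar x-\Phi(Tx)$ is an aggregator. It is concave if $\Phi$ is convex, and homogeneous if $\Phi$ is.

When $k=m-1$, take
\[
\Phi(y)=\tfrac1{2m}\big(\sqrt{1+|y|^2}-1\big)+h(y/\lambda-2e_1),
\]
where $e_1$ is the first basis vector and $\lambda>0$ is small enough that $\lambda(2e_1+[-1,1]^k)\subseteq T(X_\sigma)$. Here $\omega=1$.

When $k=m-2$, write $y=(y_0,y')\in\R\times\R^k$ and take
\[
\Phi(y)=\tfrac1{2m}|y|+y_0h(y'/y_0),
\]
with the second term equal to zero if $y_0\leq0$. Here $\omega=\max\{y_0,0\}$, and $z=y'/y_0$ if $y_0>0$. Otherwise $z$ is any fixed point outside $[-1,1]^k$.

In both cases the Lipschitz constant of the second term is at most a constant times that of $h$, which gives (1). The function $\sqrt{1+|\cdot|^2}$ has uniformly positive Hessian on bounded sets. In the first case this gives (2) directly. In the second, it shows that $\Phi$ is the perspective of a convex function on $\{y_0>0\}$. Near every other nonzero point $\Phi$ is a norm. So $\Phi$ is convex on segments that avoid the origin, and by continuity on all segments. For (3), each point of $[-1,1]^k$ equals $z(x)$ for some $x\in X_\sigma$ with $\omega(x)\geq c$.
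\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:noaversion}}
Let $R\leq L$ be finite. Put $n=\ep^{-\gamma_R}$ and $\eta_r=n^{-\alpha_r}$ for $0\leq r<R$, so that $\eta_0=1$. Since $(k+1+4\beta)\alpha_r=1+\alpha_{r-1}$, the definition of $\gamma_R$ gives
\begin{equation}\label{eq:budget}
\frac{\eta_{r-1}}{\eta_r^{\,k+1+4\beta}}=n\quad(1\leq r<R),\qquad\frac{\eta_{R-1}^k}{\ep^{k+2\beta}}=n .
\end{equation}
Also, $(k+4\beta)\alpha_{R-1}<1$ implies $2\alpha_{R-1}\gamma_R<1$. Hence $\eta_r^2\geq\ep$ for all $r$, and $\ep/\eta_{R-1}^2\to0$ for fixed $R$.

Let $D_r=[-2+r/R,\,2-r/R]^k$. After each round, let $\F$ consist of the functions from the theory that are consistent with all answers so far. If it is empty, stop and report anything. We arrange that, after round $r<R$,
\begin{equation}\label{eq:inv}
M(D_r,s)\leq W_r/s^k\quad\text{for all }s>0,\qquad\text{where }W_r=CR^kL\eta_r^k .
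\end{equation}
For $r=0$ this follows from \eqref{eq:start}.

In round $r\in\{1,\ldots,R-1\}$, take an $\eta_r$-net $P$ of $D_{r-1}$ with $|P|\lesssim L\eta_r^{-k}$. By \eqref{eq:inv} for $r-1$,
\[
M(P,s)\leq\min\{|P|,W_{r-1}/s^k\}\leq\frac{|P|^{1-1/k}W_{r-1}^{1/k}}{s}\lesssim\frac{RL\,\eta_{r-1}\eta_r^{1-k}}{s}.
\]
Apply Lemma~\ref{lem:chain} with $Z=P$ and $e=\eta_r^2$. It uses at most $CRL^3\eta_{r-1}\eta_r^{-k-1}$ probes, each repeated at most $CL^{1+2\beta}\eta_r^{-4\beta}$ times. By \eqref{eq:budget}, the round has at most $CL^Cn$ problems. The surviving functions differ by at most $C\eta_r^2$ on $P$, with the constant of Lemma~\ref{lem:chain}, which does not depend on $r$. Lemma~\ref{lem:cover} with $\lambda=1/R$ then gives \eqref{eq:inv} for $r$.

In round $R$, apply Lemma~\ref{lem:chain} with $Z=D_{R-1}$, $e=\ep$ and $A=W_{R-1}\ep^{1-k}$. It uses at most $CL^2W_{R-1}\ep^{-k}$ probes, each repeated at most $CL^{1+2\beta}\ep^{-2\beta}$ times. By \eqref{eq:budget}, this round also has at most $CL^Cn$ problems.

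Report any aggregator in the theory that is consistent with the answers in all charts, if there is one. With probability at least $9/10$ the true aggregator is consistent. In that event \eqref{eq:charts} gives $\rho(\hat H,H)\lesssim\ep$. Rescaling $\ep$ by a constant proves the upper bound in Theorem~\ref{thm:main} for finite $R$.

The constants did not depend on $R\leq L$, and $\gamma_R-\gamma_\infty\lesssim2^{-R}$. So $R=\lceil\log_2L\rceil$ gives $\ep^{-\gamma_R}\lesssim\ep^{-\gamma_\infty}$, which settles the case $R=\infty$. Finally, convexity was used only through Lemma~\ref{lem:cover}, which is not invoked when $R=1$. This proves the upper bound in Theorem~\ref{thm:noaversion}.\qed

\subsection{Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:noaversion}}\label{sec:lower}
Fix $u$ and use the aggregators of Lemma~\ref{lem:embed}. A problem is a pair of utility vectors $(x,x')$. Write $\omega,z$ and $\omega',z'$ for their images under the maps in that lemma. The utility difference is
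\[
\Delta(h)=\Delta(0)-\Lambda(h),\qquad\text{where }\Lambda(h)=\omega h(z)-\omega'h(z').
\]
The problem \emph{touches} a set if $z$ or $z'$ belongs to it.

Fix a smooth function $\chi:\R^k\to[0,1]$, supported in $(-1,1)^k$ and equal to one on $[-\frac12,\frac12]^k$. For a cube $Q$ with center $z_Q$ and half-side $\eta$, the \emph{local coordinate} is $\zeta=(z-z_Q)/\eta$. The \emph{core} of $Q$ is the set where $\zeta\in[-\frac12,\frac12]^k$. All choice probabilities below lie in $[\frac12-\kappa,\frac12+\kappa]$. So the Kullback--Leibler divergence between answers with probabilities $q$ and $\tilde q$ is at most $C(q-\tilde q)^2$.

\subsubsection{Unrestricted rounds}
Take $J\asymp\eta^{-k}$ disjoint cubes of half-side $\eta$ in $[-1,1]^k$. On each cube $Q$ let $h=K\ep\,\iota_Q\chi(\zeta)$, where the $\iota_Q\in\{0,1\}$ are independent fair bits. Let $h=0$ elsewhere. For a large constant $K$, the $2^J$ functions $H_h$ are more than $2\ep$ apart. For a large constant $K'$, they are aggregators when $\eta=K'\ep$, and concave aggregators when $\eta=K'\sqrt\ep$.

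Let $w\asymp\ep$ bound $|\Lambda(h)|$. Define
\[
q=\begin{cases}\frac12+\kappa\sgn\Delta(h)&\text{if }|\Delta(0)|>w,\\[2pt]
\frac12+\kappa(2w)^\beta\sgn\Delta(h)&\text{otherwise.}\end{cases}
\]
This satisfies \eqref{eq:noise}. In the first case $q$ does not depend on $h$, and in the second it is within $C\ep^\beta$ of $1/2$. So each answer, given the past, carries at most $C\ep^{2\beta}$ units of information about $h$. By Fano's inequality, success requires $N\gtrsim J\ep^{-2\beta}$. The two choices of $\eta$ give the lower bound in Theorem~\ref{thm:noaversion}, and that in Theorem~\ref{thm:main} for $R=\infty$.

\subsubsection{A fixed number of rounds}
Fix $R<\infty$, and let $n$ and $\eta_r$ be as in \eqref{eq:budget}.

\emph{Step 1: a random aggregator.} The cube of level $0$ is $[-1,1]^k$. For $1\leq r<R$, place $\lfloor\eta_{r-1}/(3\eta_r)\rfloor^k$ disjoint cubes of half-side $\eta_r$ in the core of each cube of level $r-1$. These are the cubes of level $r$, and their number is $M_r\asymp\eta_r^{-k}$. We attach functions to the cubes, with independent parameters.
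\begin{itemize}
\item A cube $Q$ of level $r\leq R-2$ carries the \emph{tilt} $\eta_r^2\chi(\zeta)\,\theta_Q\cdot(1,\zeta)$, where $\theta_Q$ is uniform on $[-1,1]^{k+1}$. This term has level $r$.
\item A cube $Q$ of level $R-1$ carries the \emph{cone} $\eta_{R-1}^2\chi(\zeta)|\zeta-\theta_Q|$, where $\theta_Q$ is uniform on $[-\frac14,\frac14]^k$. This term has level $R-1$.
\item The same cube carries the \emph{cap} $\iota_Q\eta_{R-1}^2\max\{\nu-|\zeta-\theta_Q|,0\}$, where $\iota_Q$ is a fair bit and $\nu=K\ep/\eta_{R-1}^2$. This term has level $R$.
\end{itemize}
Let $h_j$ be $c_1$ times the sum of all terms of level at most $j$, and let $h=h_R$.

For small $\ep$ we have $\nu\leq1/8$. A cone and its cap add up to $\eta_{R-1}^2\chi(\zeta)\max\{|\zeta-\theta_Q|,\iota_Q\nu\}$. This function is convex on the core, and has bounded Hessian in $z$ where $|\zeta-\theta_Q|>1/8$. The tilts have bounded Hessians, all terms have bounded Lipschitz constants, and terms of one level have disjoint supports. So, for a small constant $c_1$, Lemma~\ref{lem:embed} shows that $H_h$ is in the theory. Then choose $K$ so large that changing one bit moves $H_h$ by more than $2\ep$.

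\emph{Step 2: the error law.} Let $w_0=1/2$, $w_j=C\eta_j^2$ for $1\leq j<R$, and $w_R=C\ep$. Choose the constant so that, for $j\geq1$, adding any collection of terms of level at least $j$ changes $\Delta$ by at most $w_j$. The sequence $w_j$ is decreasing when $\ep$ is small.

Write $\Delta_j=\Delta(h_j)$. The \emph{depth} of a problem is the least $j<R$ with $|\Delta_j|>w_{j+1}$, or $R$ if there is no such $j$. For a problem of depth $j$, set
\[
q=\tfrac12+\kappa(2w_j)^\beta\sgn\Delta_R .
\]
We have $|\Delta_R|\leq2w_j$. This is clear for $j=0$, and otherwise follows from $|\Delta_{j-1}|\leq w_j$. Hence \eqref{eq:noise} holds. Moreover, if the depth is $j<R$, then $\sgn\Delta_R=\sgn\Delta_j$, so $q$ is determined by the terms of level at most $j$.

\emph{Step 3: a neglected path.} Consider a successful experiment of size $N$. A \emph{path} is a nested sequence $Q_0\supset\cdots\supset Q_{R-1}$ with one cube of each level. Put $Q_R=Q_{R-1}$ and $M_R=M_{R-1}$. A path is \emph{overloaded} if, for some $r\in\{1,\ldots,R\}$, more than $20RN/M_r$ problems of round $r$ touch $Q_r$.

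A problem touches at most two cubes of each level. By Markov's inequality, in any run of the experiment at most a tenth of the paths are overloaded. So some fixed path is overloaded with probability at most $1/10$. Fix this path. Modify the experiment so that it stops, and reports $H_0$, just before a round that would overload the path. Let $\mathbf P$ be the joint law of the parameters, the seed and the answers in the modified experiment. Under $\mathbf P$, the report is within $\ep$ of $H_h$ with probability at least $0.65$.

\emph{Step 4: a comparison law.} Define $\tilde{\mathbf P}$ in the same way, with one change. In round $r$, answers follow the probability $\tilde q$ obtained from Step 2 after deleting the terms of level at least $r$ that are carried by cubes of the path. Write $\tilde\Delta_j$ for the resulting differences.

Under $\tilde{\mathbf P}$, the last cap on the path is always deleted. Its bit is then independent of the report and of all other parameters, so the probability of success is at most $1/2$. By Pinsker's inequality and the chain rule,
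\begin{equation}\label{eq:kl}
1\lesssim\mathrm{KL}(\tilde{\mathbf P}\,\|\,\mathbf P)\lesssim\tilde{\mathbf E}\sum_{\text{problems}}(q-\tilde q)^2 .
\end{equation}

We use three facts about round $r$. First, $q=\tilde q$ unless the problem touches $Q_r$, and at most $CN/M_r$ problems do so. Second, $|q-\tilde q|\lesssim w_r^\beta$. Indeed, if either depth is below $r$, then $q=\tilde q$ by Step 2, and otherwise both probabilities are within $\kappa(2w_r)^\beta$ of $1/2$. Third, under $\tilde{\mathbf P}$ the parameter $\theta=\theta_{Q_{r-1}}$ has not affected any earlier answer. So it remains uniform conditional on the problems of round $r$ and on all other parameters. The probabilities in the next two steps are conditional in this sense.

\emph{Step 5: rounds $r<R$.} Consider a problem touching $Q_r$, say with $z\in Q_r$. Let $\zeta,\zeta'$ be the local coordinates of $z,z'$ in $Q_{r-1}$, so that $\chi(\zeta)=1$. Put
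\[
\omega''=\omega'\chi(\zeta'),\qquad A=\big|\omega(1,\zeta)-\omega''(1,\zeta')\big| .
\]
For each $j\geq r$, the number $\tilde\Delta_j$ is an affine function of $\theta$ whose gradient has length $c_1\eta_{r-1}^2A$.

Let $\phi=c_1\times$(any sum of deleted terms). It is supported in $Q_r$, is bounded by $C\eta_r^2$, and is $C\eta_r$-Lipschitz. We claim that
\begin{equation}\label{eq:effect}
|\Lambda(\phi)|\lesssim A\eta_r\eta_{r-1}.
\end{equation}
Note that $|\omega-\omega''|\leq A$. If $z'\notin Q_{r-1}$, then $\omega''=0$ and $\phi(z')=0$, so $|\Lambda(\phi)|\lesssim A\eta_r^2$. If $z'\in Q_{r-1}$, then
\[
\omega|\zeta-\zeta'|\leq|\omega\zeta-\omega''\zeta'|+|\omega-\omega''|\,|\zeta'|\lesssim A .
\]
Also $\omega'\phi(z')=\omega''\phi(z')$, because $Q_r$ lies in the core of $Q_{r-1}$. Therefore
\[
|\Lambda(\phi)|\leq\omega|\phi(z)-\phi(z')|+|\omega-\omega''|\,|\phi(z')|\lesssim A\eta_r\eta_{r-1}+A\eta_r^2,
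\]
which proves \eqref{eq:effect}.

If $A=0$, it follows that $q=\tilde q$. Otherwise, $q\neq\tilde q$ requires some $\tilde\Delta_j$, with $j\geq r$, to lie within $CA\eta_r\eta_{r-1}$ of one of the numbers $0,\pm w_1,\ldots,\pm w_R$. Since $\theta$ is uniform on a cube, this has probability at most $C\eta_r/\eta_{r-1}$. By \eqref{eq:budget}, round $r$ contributes to \eqref{eq:kl} at most
\[
C\,N\eta_r^k\cdot\frac{\eta_r}{\eta_{r-1}}\cdot\eta_r^{4\beta}=CN/n .
\]

\emph{Step 6: round $R$.} Only the cap is deleted. Its support is a ball of radius $\nu$ around $\theta$ in local coordinates, so a problem touches it with probability at most $C\nu^k$. By \eqref{eq:budget}, this round contributes at most
\[
C\,N\eta_{R-1}^k\cdot\big(\ep/\eta_{R-1}^2\big)^k\cdot\ep^{2\beta}=CN/n .
\]
Thus \eqref{eq:kl} gives $N\gtrsim n=\ep^{-\gamma_R}$, as required.

Finally, let $\beta=0$ and suppose that the agent never errs, so that $\kappa$ is replaced by $1/2$. The argument for unrestricted rounds still applies, because an answer carries at most one bit. For fixed $R$, couple $\mathbf P$ and $\tilde{\mathbf P}$ until the first problem with $q\neq\tilde q$. Their total variation distance is at most the expected number of such problems under $\tilde{\mathbf P}$. Steps 5 and 6 bound this number by $CN/n$.\qed

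\subsection{Proof of Proposition~\ref{prop:lists}}
Use the construction of Steps 1 and 2 with $R=1$, adding one term to level $0$:
\[
h(z)=c_1\chi(z)\big(\vartheta+\max\{|z-\theta|,\iota\nu\}\big),\qquad\nu\asymp\ep,
\]
where $\vartheta$ is independent and uniform on $[-1,1]$. The aggregator $H_h$ is concave, and $\Delta_0$ denotes the utility difference when $\iota=0$. Changing $\iota$ changes $q$ only if it changes $\sgn\Delta(h)$, and then by at most $C\ep^\beta$. We show that a problem has this property with probability at most $C\ep^{k+1}$.

In case (1), let $x'$ be the constant act, so that its utility does not depend on $h$. We may assume $\omega>0$. Over $\theta$, the point $z$ lies under the cap with probability at most $C\ep^k$. Given such a $\theta$, a change of sign requires $|\Delta_0|\lesssim\omega\ep$. As $\Delta_0$ is affine in $\vartheta$ with slope $-c_1\omega$, this has probability at most $C\ep$.

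In case (2), fix $\theta$ and $\vartheta$. By the formulas for $z(\cdot)$ in Lemma~\ref{lem:embed}, the set of $x\in[0,1]^S$ whose utility depends on $\iota$ has volume at most $C\ep^k$. Given such an $x$, a change of sign requires the utility of the other act to lie in an interval of length $C\ep$. An aggregator has unit slope along $\one$, so these acts have volume at most $C\ep$. The density is bounded, and the claim follows.

The joint laws of $\theta$, $\vartheta$ and the data under $\iota=0$ and $\iota=1$ therefore have divergence at most $CN\ep^{k+1+2\beta}$. A successful experiment determines $\iota$ from these variables with probability at least $3/4$. Pinsker's inequality completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:u}}
Let $\ell_p$ be the lottery that pays $b$ with probability $p$ and $a$ otherwise, and let $\delta_x$ pay $x$ for sure. For $x,y\in[a,b]$ and $|t|\leq1$, the constant acts $\frac12\delta_x+\frac12\ell_{\max\{-t,0\}}$ and $\frac12\delta_y+\frac12\ell_{\max\{t,0\}}$ differ in utility by $\frac12(u(x)-u(y)-t)$. So $u$ can be probed, with $a$ in the role of $*$.

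The Lipschitz bound gives $M([a,b],s)\lesssim1/s$. By Lemma~\ref{lem:chain}, one round of $CL^C\ep^{-(1+2\beta)}$ problems then recovers $u$ to within $\ep$ with probability at least $9/10$. The experiment for $H$ succeeds with probability at least $9/10$ as well. The claim about $V$ follows because $\hat H$ is $1$-Lipschitz in the sup norm. If $k\geq2$, all the exponents are at least $k/2+2\beta\geq1+2\beta$.\qed

\subsection{Proof of Proposition~\ref{prop:logit}}
Compare $\xi(x)$ with the sure prize $a$ a total of $CL/\ep^2$ times, and invert the logit formula. By Hoeffding's inequality, this gives $F(x)$ to within $\ep$, with a failure probability that is an arbitrarily high power of $\ep$ when $C$ is large.

In the first round, do this at each point of a $\sqrt\ep$-net of $\Omega$ with at most $CL\ep^{-k/2}$ points. Let $\F$ consist of the functions from the theory that are within $\ep$ of the measurements, and stop if there are none. Lemma~\ref{lem:cover}, with $\lambda=1$, gives $M([-1,1]^k,\ep)\lesssim L\ep^{-k/2}$. In the second round, measure $F$ at the corresponding centers. Any two members of $\F$ within $\ep$ of these measurements differ by at most $3\ep$ on $[-1,1]^k$. Now use \eqref{eq:charts} and rescale $\ep$.\qed

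\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arya, S., G. da Fonseca and D. Mount (2012): ``Polytope approximation and the Mahler volume,'' \emph{Proceedings of SODA}.

Basu, P. and F. Echenique (2020): ``On the falsifiability and learnability of decision theories,'' \emph{Theoretical Economics}, 15.

Bronshtein, E. (1976): ``$\ep$-entropy of convex sets and functions,'' \emph{Siberian Mathematical Journal}, 17.

Bubeck, S. and R. Eldan (2019): ``The entropic barrier: exponential families, log-concave geometry, and self-concordance,'' \emph{Mathematics of Operations Research}, 44.

Castro, R. and R. Nowak (2008): ``Minimax bounds for active learning,'' \emph{IEEE Transactions on Information Theory}, 54.

Chambers, C., F. Echenique and N. Lambert (2021): ``Recovering preferences from finite data,'' \emph{Econometrica}, 89.

Chambers, C., F. Echenique and N. Lambert (2023): ``Recovering utility,'' arXiv:2301.11492.

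Chandrasekher, M., M. Frick, R. Iijima and Y. Le Yaouanq (2022): ``Dual-self representations of ambiguity preferences,'' \emph{Econometrica}, 90.

Chen, B., J. Liu and H. Xu (2026): ``Maximum utility split method for utility preference elicitation,'' arXiv:2606.12868.

Duchi, J., F. Ruan and C. Yun (2018): ``Minimax bounds on stochastic batched convex optimization,'' \emph{Proceedings of COLT}.

Dudley, R. (1967): ``The sizes of compact subsets of Hilbert space and continuity of Gaussian processes,'' \emph{Journal of Functional Analysis}, 1.

Dudley, R. (1974): ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{Journal of Approximation Theory}, 10.

Echenique, F. and S. Prasad (2020): ``Incentive compatible active learning,'' \emph{Proceedings of ITCS}; arXiv:1911.05171.

Ge, L., B. Juba and Y. Vorobeychik (2024): ``Learning linear utility functions from pairwise comparison queries,'' arXiv:2405.02612.

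Gilboa, I. and D. Schmeidler (1989): ``Maxmin expected utility with non-unique prior,'' \emph{Journal of Mathematical Economics}, 18.

Guntuboyina, A. (2012): ``Optimal rates of convergence for convex set estimation from support functions,'' \emph{Annals of Statistics}, 40.

Haussler, D. and E. Welzl (1987): ``$\ep$-nets and simplex range queries,'' \emph{Discrete and Computational Geometry}, 2.

Kim, A. and R. Samworth (2016): ``Global rates of convergence in log-concave density estimation,'' \emph{Annals of Statistics}, 44.

Klartag, B. (2006): ``On convex perturbations with a bounded isotropic constant,'' \emph{Geometric and Functional Analysis}, 16.

Lov\'asz, L. and S. Vempala (2007): ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures and Algorithms}, 30.

Maccheroni, F., M. Marinacci and A. Rustichini (2006): ``Ambiguity aversion, robustness, and the variational representation of preferences,'' \emph{Econometrica}, 74.

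Perchet, V., P. Rigollet, S. Chassang and E. Snowberg (2016): ``Batched bandit problems,'' \emph{Annals of Statistics}, 44.

Roth, A. and M. Malouf (1979): ``Game-theoretic models and the role of information in bargaining,'' \emph{Psychological Review}, 86.

Simchowitz, M., K. Jamieson, J. Suchow and T. Griffiths (2018): ``Adaptive sampling for convex regression,'' arXiv:1808.04523.

\endgroup
\end{document}
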